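# How correlated disturbances can raise the advantage of event-triggered consensus from three to order log n

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider single-integrator consensus on a complete graph, with delay-free broadcasts and controllers that use only broadcast information. For independent disturbances, level triggering is known to outperform periodic control by a factor of three at equal broadcast rates. We determine how far this factor can be improved when the Wiener disturbances of the $n$ agents are correlated. For every covariance, no decentralized triggering rule outperforms the best time-triggered schedule by more than a constant times $\min\{R,1+\ln(n/R)\}$. Here, $R$ is the factor that time-triggered control gains when the controllers also read their local states at triggering instants. The bound is attained up to a constant for every integer $R<n$, so the largest advantage is of order $\ln n$. Among covariances that drive the disagreement isotropically, the largest advantage is $(1+o(1))\ln n$. A level-triggering rule attains this value for a suitable low-rank covariance. For the same covariance and growing $n$, local state information improves level triggering by an unbounded factor, yet makes it worse than periodic control.

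## 1 Introduction

An event-triggered control (ETC) scheme is called *consistent* if it performs at least as well as the best periodic scheme with the same average triggering rate [2]. The classical example is due to Åström and Bernhardsson [4]. For a scalar integrator, level triggering has one third of the quadratic cost of time-triggered control (TTC).

For consensus problems, the comparison depends on what the controllers know. Level triggering was found to be consistent in [3], but inconsistent for large networks in [13]. Meister, Antunes and Allgöwer [12] explain the difference. If the controllers use only broadcast information, level triggering gains exactly the factor three for any number $n$ of agents. If they also read their local states at all triggering instants, periodic control improves by the factor $n$, and level triggering becomes inconsistent for large $n$. The disturbances in [12,13] are independent, so a broadcast describes only its sender.

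When the agents share an environment, a broadcast also carries information about the others. Correlated Wiener sources have been studied in remote estimation, with an emphasis on age-based scheduling [10,16]. Observation-driven scheduling of two Gaussian variables is treated in [18]. It is also known that triggering times convey information [7,9], but those works constrain the bit rate. In the model of [12], a packet may contain an entire trajectory, so bit-rate bounds do not apply. To our knowledge, it has been open whether the advantage of ETC in this model stays bounded under correlation, and how fast it can grow.

Our main contributions are the following.

(a) We bound the advantage of every decentralized ETC scheme using only broadcast information, for every covariance, by a constant times $\min\{R,1+\ln(n/R)\}$. The number $R$ generalizes the factor $n$ of [12]. The triggering rules need not be symmetric, convex or memoryless.

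(b) We show that this bound is tight up to a constant for every integer $R<n$. For isotropic disturbances, defined below, we obtain the sharp maximum $(1+o(1))\ln n$.

(c) We show that, in an example attaining this maximum, local state information takes level triggering from an advantage of $(1+o(1))\ln n$ to inconsistency, while improving its cost by an unbounded factor.

The main technical contribution is a cost–rate inequality that holds for packets of unlimited size (Lemma 4).

Section 2 states the problem, and Section 3 treats the time-triggered baseline. Section 4 contains the main results. Section 5 gives a small example, and Section 6 concludes.

*Notation:* We write $|\cdot|$ for the Euclidean norm and for cardinality, $1_n$ for the vector of ones, and $\preceq$ for the semidefinite order. Projections are orthogonal. The letter $c$ denotes positive absolute constants, which may differ between occurrences.

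## 2 Problem formulation

### 2.1 Setup

There are $n\ge2$ agents with dynamics
$$\mathrm dx_i=u_i\,\mathrm dt+\mathrm dv_i,\qquad x_i(0)=0,\qquad v=Aw. \tag{1}$$
Here, $w$ is a standard Wiener process in $\mathbb R^p$, and $A\in\mathbb R^{n\times p}$ has rank $p$ and rows $a_i^\top$. The covariance is $\Sigma=AA^\top$, and [12] is the case $\Sigma=I_n$. Inputs may be impulsive. We write $x=v+U$, where $U$ is the cumulative input.

Let $L=nI_n-1_n1_n^\top$, and let $N(T)$ be the number of broadcasts by all agents in $[0,T]$. Cost and rate are
$$J=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Tx^\top Lx\,\mathrm dt,\qquad \rho=\limsup_{T\to\infty}\frac{\mathbb E N(T)}T. \tag{2}$$
We consider schemes for which both are finite. We assume that
$$\Lambda:=A^\top LA=\sum_{i<j}(a_i-a_j)(a_i-a_j)^\top\neq0.$$

**Definition 1 (Isotropy)** *The covariance is isotropic of dimension $d$ if $\Lambda$ has exactly $d$ nonzero eigenvalues and they have a common value $\lambda$.*

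For instance, $\Sigma=I_n$ is isotropic of dimension $n-1$.

### 2.2 Triggering instants

A broadcast reaches all agents without delay. As in [12], it reveals the sender and the sender's trajectory up to that time. The *transcript* is the list of broadcasts so far.

Triggering is decentralized. Given a transcript $H$, agent $i$ proposes a time $\tau_i(H;v_i)\le\infty$, no earlier than the last broadcast. This map is measurable and non-anticipative: if its value is at most $t$, changing $v_i$ after $t$ does not change it. The earliest proposal is executed, with ties resolved by index, and then all agents propose anew. Several broadcasts may thus follow each other at one instant, and each is counted.

A scheme is *time-triggered* if its broadcast times and senders are deterministic. It need not be periodic.

### 2.3 Information scenarios

We use the two scenarios of [12].

(1) *Broadcast information only.* The cumulative input $U(t)$ is an arbitrary measurable function of $t$ and of the transcript up to $t$. In particular, controllers may draw conclusions from silence. Since $U$ is known to everyone, the trajectories of $x_i$ and $v_i$ carry the same information.

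(2) *Local states at triggering instants.* At every broadcast, each controller also reads its own state, and all agents reset to consensus. With periodic broadcasts, this gives $\rho J=\operatorname{tr}\Lambda/2$.

Brownian scaling multiplies $J$ and divides $\rho$ by the same arbitrary factor. Comparing costs at equal rates therefore amounts to comparing the products $\rho J$.

**Definition 2 (Gain)** *Let $C_{\rm TT}$ be the infimum of $\rho J$ over all time-triggered schemes in scenario 1. The gain of a scheme in scenario 1 is $C_{\rm TT}/(\rho J)$, and $G(\Sigma)\geq 1$ is the supremum of the gains. The value of local information for TTC is*
$$R(\Sigma):=\frac{C_{\rm TT}}{\operatorname{tr}\Lambda/2}.$$

Thus, $G$ and $R$ are the counterparts of the factors $3$ and $n$ in [12, Theorem 9 and (12)].

## 3 Time-triggered baseline

The following bounds account for all deterministic schedules and all controllers.

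**Proposition 3** *Let $s=\operatorname{tr}\Lambda^{1/2}$. For every covariance,*
$$1\le R\le p\le n\qquad\text{and}\qquad C_{\rm TT}\le2s^2.$$
*If the covariance is isotropic of dimension $d$, then $d\le R\le d+1$. In particular, $\Lambda=\lambda I_d$ implies $R=d$ and $C_{\rm TT}=\lambda d^2/2$.*

Appendix A contains the proof.

## 4 Consistency analysis

### 4.1 Limits under broadcast information

We begin with the cost–rate inequality.

**Lemma 4** *Let $K=\sum_{b=1}^m\kappa_bP_b$, where $\kappa_b>0$ and the $P_b$ are projections onto mutually orthogonal subspaces of $\mathbb R^p$. Suppose $K^2\preceq\gamma\Lambda$. Then every scheme in scenario 1 satisfies, for all $M>0$ and $\theta\ge0$,*
$$\operatorname{tr}K\le\Big(\frac12+\frac1M\Big)\gamma J+(\theta+mM)\rho+\frac{ne^{-\theta}}M\sum_{b=1}^m\kappa_b. \tag{3}$$

The proof is in Appendix B. It uses a change of measure that gives the error the unstable drift matrix $K$. As in the data-rate theorem [14], keeping the error small then requires information at rate $\operatorname{tr}K$. A trajectory covers only one spatial direction. The remaining information must come from which agents broadcast in which time intervals, and these possibilities can be counted.

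**Theorem 5** *For every $n\ge2$ and every covariance,*
$$G\le\min\big\{21R,\ c\,(1+\ln(n/R))\big\}. \tag{4}$$
*If the covariance is isotropic of dimension $d$ and $g=\ln(n/d)$, then*
$$G\le\Big(1+\frac1d\Big)\big(g+5\sqrt g+11\big). \tag{5}$$

**PROOF.** *Isotropic bound.* Let $P$ project onto the range of $\Lambda$. Apply (3) with $K=\kappa P$, $\gamma=\kappa^2/\lambda$, $\theta=g$ and $M>1$. This gives
$$\kappa d\Big(1-\frac1M\Big)\le\Big(\frac12+\frac1M\Big)\frac{\kappa^2J}\lambda+(g+M)\rho\qquad\text{for all }\kappa>0.$$
Hence $\lambda d^2(1-1/M)^2\le2(1+2/M)(g+M)\rho J$. Since $C_{\rm TT}\le\lambda d(d+1)/2$,
$$G\le\Big(1+\frac1d\Big)\frac{M(M+2)}{(M-1)^2}(g+M).$$
For $M=2\sqrt g+4$, the middle factor is at most $1+5/(M-1)$, and (5) follows.

*Logarithmic bound.* Let $\sigma_j$ be the eigenvalues of $\Lambda^{1/2}$, and set $d_{\rm e}=s^2/\operatorname{tr}\Lambda\in[1,n]$. Proposition 3 gives $R\le4d_{\rm e}$.

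Put $a=s/d_{\rm e}$ and $m=1+\lceil\log_2(4n/d_{\rm e})\rceil$. Define $K_0$ from $\Lambda^{1/2}$ by rounding each $\sigma_j$ down to the set $\{a,a/2,\dots,2^{1-m}a,0\}$. The smallest positive level is at most $s/(4n)$. Since $\min\{\sigma,a\}\ge\sigma-\sigma^2/(4a)$,
$$\operatorname{tr}K_0\ge\frac12\sum_j\Big(\sigma_j-\frac{\sigma_j^2}{4a}-\frac s{4n}\Big)\ge\frac s4.$$
Apply (3) with $K=\kappa K_0$, $\gamma=\kappa^2$, $M=1$ and $\theta=\ln(16n/d_{\rm e})$. As $\sum_b\kappa_b\le2\kappa a$, we obtain
$$\kappa s/8\le\tfrac32\kappa^2J+(\theta+m)\rho\qquad\text{for all }\kappa>0.$$
Thus $s^2\le384(\theta+m)\rho J$. Proposition 3 now yields $G\le768(\theta+m)\le c(1+\ln(n/R))$.

*Linear bound.* Let $B=L^{1/2}A$, with pseudoinverse $B^+$. Define $\hat w=-B^+L^{1/2}U$ and $\tilde w=w-\hat w$. Then $B\tilde w$ is the projection of $L^{1/2}x$ onto the range of $B$, so
$$\tilde w^\top\Lambda\tilde w\le x^\top Lx. \tag{6}$$
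Fix a unit vector $y$ and $\rho'>\rho$. Set $\ell=1/(4\rho')$ and $r=\sqrt{\pi\ell/8}$. If there is no broadcast in $(t-\ell,t]$, then $\hat w(t)$ equals a vector determined at time $t-\ell$. The increment of $y^\top w$ over this window has density at most $(2\pi\ell)^{-1/2}$. Therefore, for $t>\ell$,
$$\mathbb P(|y^\top\tilde w(t)|\le r)\le\mathbb P(\text{broadcast in }(t-\ell,t])+\tfrac12.$$
For large $T$, the first term on the right integrates to at most $\ell\,\mathbb EN(T)\le T/4$. The lower limit of the time average of $\mathbb E(y^\top\tilde w)^2$ is thus at least $r^2/4=\pi/(128\rho')$. Summing over an eigenbasis of $\Lambda$ gives $\rho J\ge\pi\operatorname{tr}\Lambda/128$. Hence $G\le64R/\pi\le 21R$. ∎

### 4.2 Attaining the limits by level triggering

Suppose that each $a_i$ is a unit vector or zero. The controllers keep a piecewise constant vector $\hat w$, initially zero, and apply $U=-A\hat w+\hat x1_n$. The consensus point $\hat x$ may be any function of the transcript and does not affect the cost. With $\tilde w=w-\hat w$, agent $i$ broadcasts when
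$$|x_i-\hat x|=|a_i^\top\tilde w|\ge\Delta,\qquad\text{upon which}\qquad\hat w\leftarrow\hat w+(a_i^\top\tilde w)a_i. \tag{7}$$
Only the sender's current state is needed. For $\Sigma=I_n$, this is the scheme of [12]. In general, $\hat w$ need not be a conditional mean. The update is a step of matching pursuit [11], and choosing the best of many directions also underlies greedy lossy compression [19].

**Proposition 6** *Suppose the $a_i\in\mathbb R^k$ are unit or zero vectors and, for some $\eta>0$,*
$$\max_i|a_i^\top y|\ge\eta|y|\qquad\text{for all }y\in\mathbb R^k. \tag{8}$$
*Then the scheme (7) satisfies*
$$\rho\le\frac k{\Delta^2},\qquad\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T|\tilde w|^2\,\mathrm dt\le\frac{k\Delta^2}{k+2}\Big(\frac1{\eta^2}-\frac12\Big).$$

**PROOF.** Each broadcast lowers $|\tilde w|^2$ by at least $\Delta^2$, and between broadcasts $|\tilde w|^2$ has drift $k$. Itô's formula, stopped at the $q$-th broadcast, gives $\Delta^2\,\mathbb E\min\{N(T),q\}\le kT$. Letting $q\to\infty$ proves the rate bound and excludes Zeno behavior.

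By (8), $|\tilde w|\le\Delta/\eta$ between broadcasts, and broadcasts only decrease $|\tilde w|$. Hence $Y=\Delta^2/\eta^2-|\tilde w|^2$ is bounded and nonnegative. The expected sum of its jumps in $[0,T]$ is $kT+O(1)$. A jump of size $h\ge\Delta^2$ increases $Y^2$ by at least $\Delta^2h$. Itô's formula for $Y^2$ therefore gives
$$\mathbb E\int_0^T(-2kY+4|\tilde w|^2)\,\mathrm dt+\Delta^2kT\le O(1).$$
Substituting the definition of $Y$ proves the second bound. ∎

For $k=\eta=1$, the product of the two bounds is $1/6$, the value of [4]. To obtain larger gains, we need directions that cover the sphere well. Appendix C proves the following by the standard random covering argument, cf. [17].

**Lemma 7** *Let $k,q\in\mathbb N$ and $h>0$ satisfy $q>6ke^h(h+k\ln(6k))$. Then there are $q$ orthonormal bases of $\mathbb R^k$ whose vectors together satisfy (8) with $\eta^2=1-e^{-2h/k}$.*

**Theorem 8** *There is an absolute constant $g_0$ with the following property. For all integers $n,d\ge1$ with $g=\ln(n/d)\ge g_0$, there is $A\in\mathbb R^{n\times d}$ with unit or zero rows such that $\Lambda=\lambda I_d$, $R=d$, and the scheme (7) has gain at least*
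$$d\tanh\Big(\frac{g-5\ln g}d\Big) \tag{9}$$
*for every $\Delta>0$. If $2d$ divides $n$, all disturbances have unit variance.*

**PROOF.** Set $q=\lfloor n/(2d)\rfloor\ge e^g/4$, $h=g-4\ln g$ and $k_0=\lceil g^{3/2}\rceil$. If $d\ge k_0$, split the coordinates of $\mathbb R^d$ into blocks with sizes in $[k_0,2k_0)$. Otherwise, use a single block. For each block size $k$,
$$6ke^h(h+k\ln(6k))\le c\,e^g\,\frac{\ln g}{g}<q$$
if $g_0$ is large enough. Thus Lemma 7 applies in every block.

Take as rows of $A$ the resulting basis vectors and their negatives, and complete with $n-2qd$ zero rows. Then $A^\top1_n=0$ and $A^\top A=2qI_d$, so $\Lambda=\lambda I_d$ with $\lambda=2qn$. By Proposition 3, $R=d$ and $C_{\rm TT}=\lambda d^2/2$.

The blocks do not interact under (7), and $\eta^{-2}-\frac12=\frac12\coth(h/k)$. Proposition 6, applied in each block, gives
$$\rho\le\frac d{\Delta^2},\qquad J\le\frac{\lambda\Delta^2}2\sum_{\text{blocks}}\coth(h/k).$$
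The gain is therefore at least the minimum of $k\tanh(h/k)$ over the blocks. If $d<k_0$, this implies (9). Otherwise,
$$k\tanh(h/k)\ge h-\frac{h^3}{3k^2}\ge h-1\ge g-5\ln g,$$
which is again at least (9). ∎

### 4.3 Adding local states at triggering instants

In scenario 2, every broadcast resets all errors. Under level triggering, the inter-event times are independent copies of
$$\tau=\inf\{t\geq 0:\max_i|a_i^\top w(t)|\ge\Delta\}. \tag{10}$$
The next theorem establishes the inconsistency found in [13] for a class of correlated disturbances. The exit times of the agents are now dependent, and we use Gaussian anti-concentration to handle them.

**Theorem 9** *There is an absolute constant $c_1$ with the following property. Suppose $A$ has unit or zero rows, $\Lambda=\lambda I_d$, and $d\ge c_1\ln^2n$. In scenario 2, let $J_{\rm ET}$ be the cost under (10), and let $J_{\rm TT}$ be the cost of periodic control at the same rate. Then*
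$$1<\frac{J_{\rm ET}}{J_{\rm TT}}\le4.$$

Appendix D contains the proof.

### 4.4 Relating the two scenarios

Theorems 5 and 8 determine how the gain of event triggering is limited by the value of local information.

**Corollary 10** *(i) For all integers $1\le d<n$,*
$$c^{-1}\min\{d,1+\ln(n/d)\}\le\sup_{\Sigma:\,R=d}G\le c\min\{d,1+\ln(n/d)\}.$$

*(ii) If $n/d\to\infty$ and $\ln(n/d)=o(d)$, the supremum of $G$ over isotropic covariances of dimension $d$ is $(1+o(1))\ln(n/d)$.*

*(iii) As $n\to\infty$, the supremum of $G$ is $\Theta(\ln n)$ over all covariances and $(1+o(1))\ln n$ over isotropic ones.*

**PROOF.** (i) The upper bound is (4). If $\ln(n/d)\ge g_0$, the lower bound follows from (9) and $\tanh z\ge\frac12\min\{z,1\}$. Otherwise, take $A$ with $d$ orthonormal columns orthogonal to $1_n$. Then $R=d$, and $G\ge1$ suffices.

(ii) This follows from (5) and (9).

(iii) For the lower bounds, use (ii) with $d=\lceil\ln^3n\rceil$. The general upper bound follows from (4). For isotropic covariances, use $G\le21(d+1)$ if $d\le\sqrt{\ln n}$, and (5) otherwise. ∎

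The two factors found in [12] are thus linked. Whenever local information is worth a factor of order $n$ to TTC, the gain of ETC under broadcast information must be bounded. An unbounded gain requires both $R\to\infty$ and $n/R\to\infty$.

The loss of consistency observed in [12] can also start from a gain of the largest possible order.

**Corollary 11** *Take $A$ from Theorem 8 with $d=\lceil\ln^3n\rceil$. For all sufficiently large $n$:*

*(i) In scenario 1, level triggering has gain $\ln n-O(\ln\ln n)$ or more over every time-triggered scheme.*

*(ii) At equal rates, level triggering in scenario 2 outperforms every scheme in scenario 1 by a factor of at least $(\frac14-o(1))\ln^2n$.*

*(iii) Level triggering in scenario 2 is inconsistent.*

**PROOF.** Statement (i) follows from (9), and (iii) from Theorem 9. For (ii), Theorem 9 gives $\rho J_{\rm ET}\le2\lambda d$. Every scheme in scenario 1 has $\rho J\ge\lambda d^2/(2G)$, where $G\le(1+o(1))\ln n$ by (5). ∎

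## 5 Example

Theorem 8 requires very large networks, but five agents suffice to exceed the factor three. Let $a_1,\dots,a_5$ be the vertices of a regular pentagon on the unit circle, so that $\Sigma_{ij}=\cos(2\pi(i-j)/5)$. Then $\Lambda=\frac{25}2I_2$, and (8) holds with $\eta=\cos(\pi/10)$. By Propositions 3 and 6, the gain of (7) is at least
$$\frac{4\eta^2}{2-\eta^2}=\frac{4(5+\sqrt5)}{11-\sqrt5}>3.3.$$

## 6 Conclusions

For single-integrator consensus with delay-free broadcasts and broadcast-based controllers, correlation can raise the advantage of decentralized ETC to order $\ln n$, and no further. Level triggering attains this order. It can nevertheless become inconsistent once the controllers read their local states.

We have proved the leading constant $1$ only for isotropic covariances, and it remains open whether it holds for all covariances. Our examples have singular covariance, and they let agents re-evaluate their conditions between broadcasts at the same instant. The effect of delays on these examples is also open.

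## A Proof of Proposition 3

*Lower bounds.* Fix a deterministic schedule, and let $N[u,t]$ count the broadcasts in $[u,t]$. Let $P(u,t)$ project onto the orthogonal complement of the vectors $a_i$ of their senders. The Gaussian vector $\xi=\int_0^tP(u,t)\,\mathrm dw(u)$ is uncorrelated with $w(t)-\xi$ and with every value of $v$ revealed by time $t$. It is therefore independent of $x(t)-A\xi$, and
$$\mathbb E\,x(t)^\top Lx(t)\ge\int_0^t\operatorname{tr}(\Lambda P(u,t))\,\mathrm du.$$
The integrand is at least $\mu(k-N[u,t])_+$ with $(\mu,k)=(\operatorname{tr}\Lambda,1)$. In the isotropic case, this also holds with $(\mu,k)=(\lambda,d)$.

Let $\delta_0,\dots,\delta_{N(T)}\ge0$ be the lengths of the pieces into which the broadcasts cut $[0,T]$, and set $\delta_j=0$ for other $j$. The expected cost on $[0,T]$ is at least
$$\frac\mu2\sum_{j,l}(k-|j-l|)_+\delta_j\delta_l=\frac\mu2\sum_j(\delta_j+\dots+\delta_{j+k-1})^2\ge\frac{\mu k^2T^2}{2(N(T)+k)},$$
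by the Cauchy–Schwarz inequality. Hence $\rho J\ge\mu k^2/2$. This gives $R\ge1$ in general and $R\ge d$ in the isotropic case.

*First upper bound.* Let $p$ agents with linearly independent $a_i$ broadcast simultaneously and periodically. Each round reveals $w$, so $R\le p$. Since $L$ has a one-dimensional kernel, $p\le\operatorname{rank}\Lambda+1$.

*Second upper bound.* We use a greedy relative of randomly pivoted Cholesky factorization [5]. When agents $i$ and $j$ broadcast together, they reveal $y^\top w$ with $y=a_i-a_j$. Let $\hat w$ be the Kalman estimate based on these scalars, let $\Theta$ be its error covariance, and apply $U=-A\hat w$. Then $\mathbb E\,x^\top Lx=\operatorname{tr}(\Lambda\Theta)$. Between updates $\dot\Theta=I_p$, and an update subtracts $\Theta yy^\top\Theta/(y^\top\Theta y)$ from $\Theta$.

Whenever $\operatorname{tr}(\Lambda\Theta)$ reaches $1$, use the pair that lowers $\Phi=\operatorname{tr}(\Lambda^{1/2}\Theta)$ the most. This schedule is deterministic. Summing over pairs, and then working in an eigenbasis of $\Lambda^{1/2}$ with eigenvalues $\sigma_j$, we find that the decrease is at least
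$$\frac{\sum_yy^\top\Theta\Lambda^{1/2}\Theta y}{\sum_yy^\top\Theta y}=\operatorname{tr}(\Lambda\Theta\Lambda^{1/2}\Theta)\ge\sum_j\sigma_j^3\Theta_{jj}^2\ge\frac{(\sum_j\sigma_j^2\Theta_{jj})^2}{\sum_j\sigma_j}=\frac1s.$$
In particular, $\Lambda\Theta y\ne0$ for the chosen pair, so $\operatorname{tr}(\Lambda\Theta)$ drops below $1$. The nonnegative function $\Phi$ starts at zero and grows at rate $s$. There are thus at most $s^2T$ updates in $[0,T]$. Consequently, $J\le1$ and $\rho\le2s^2$. ∎

## B Proof of Lemma 4

Fix $T$. Let $\hat w(t)$ be any measurable function of $t$ and the transcript up to $t$, and put $\tilde w=w-\hat w$. We show that
$$T\operatorname{tr}K\le\Big(\frac12+\frac1M\Big)\mathbb E\int_0^T|K\tilde w|^2\,\mathrm dt+(\theta+mM)\mathbb EN(T)+\frac{Tne^{-\theta}}M\sum_b\kappa_b+c_0, \tag{B.1}$$
where $c_0=2Mp+n(m+1)$. The lemma follows by choosing $\hat w$ as in (6), dividing by $T$ and letting $T\to\infty$.

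We may assume that $\hat w$ and the number of broadcasts are bounded by a constant $q$. To see this, stop all broadcasts after the $q$-th. Replace $\hat w$ by zero from then on, and also whenever $|\hat w|>q$. The new error equals $\tilde w$ or $w$ at each time and converges to $\tilde w$ as $q\to\infty$. Dominated convergence applies whenever the right-hand side of (B.1) is finite.

*Step 1: Broadcast patterns.* Set $\ell_b=M/\kappa_b$ and choose offsets $o_b\in(0,\ell_b]$. Call the intervals $(o_b+(j-1)\ell_b,\,o_b+j\ell_b]\subset[0,T]$, $j\ge1$, the *$b$-intervals*. Their number is $k_b\ge T/\ell_b-2$. The end points of all these intervals cut $[0,T]$ into right-closed *cells*, whose number is at most
$$C=1+m+\frac TM\sum_b\kappa_b.$$
A *pattern* $\pi$ is a set of pairs (agent, cell). The actual pattern $\Pi$ consists of the pairs for which the agent broadcasts in the cell. Thus $|\Pi|\le N(T)$.

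For a fixed pattern $\pi$, define a modified run on the same noise path. Replace each proposal of agent $i$ by $\infty$ unless it lies in a cell paired with $i$ in $\pi$. Let $\hat w^\pi$ and $\tilde w^\pi$ be the resulting estimate and error. They are progressively measurable and have two properties.

(P1) On $\{\Pi=\pi\}$, we have $\tilde w^\pi=\tilde w$ on $[0,T]$. Indeed, no winning proposal in $[0,T]$ is discarded, so the two transcripts agree by induction.

(P2) Let $I=(t',t'']$ be a $b$-interval, and let $S_I$ be the set of agents paired in $\pi$ with a cell in $I$. Then $\hat w^\pi$ on $[0,t'']$ is determined by $w$ on $[0,t']$ and by $v_i$, $i\in S_I$, on $[0,t'']$. Indeed, a retained proposal of any other agent lies in $[0,t']$ or after $t''$. The claim follows from non-anticipativity, by induction over the broadcasts.

*Step 2: An exponential bound for a fixed pattern.* Define the positive supermartingale
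$$Z(t)=\exp\Big(\int_0^t(K\tilde w^\pi)^\top\mathrm dw-\frac12\int_0^t|K\tilde w^\pi|^2\,\mathrm du\Big).$$
List the $b$-intervals, for all $b$, as $I_1,I_2,\dots$ with right end points $t_1\le t_2\le\cdots$, and put $t_0=0$. If $I_j$ is a $b$-interval, set
$$F_j=\exp\big(-\kappa_b|P_b\tilde w^\pi(t_j)|^2\big).$$
With $d_b=\operatorname{rank}P_b$, we claim that
$$\mathbb E\Big[Z(t_j)\prod_{l\le j}F_l\Big]\le e^{-M(d_b-|S_{I_j}|)}\,\mathbb E\Big[Z(t_{j-1})\prod_{l<j}F_l\Big]. \tag{B.2}$$

Write $I_j=(t',t_j]$, $\kappa=\kappa_b$ and $\ell=\ell_b$. Let $Q$ project onto the vectors in the range of $P_b$ that are orthogonal to all $a_i$, $i\in S_{I_j}$. Then $KQ=QK=\kappa Q$ and $\operatorname{rank}Q\ge d_b-|S_{I_j}|$.

Let $\mathcal G$ be generated by $w$ on $[0,t']$ and $(I_p-Q)w$ on $[0,t_j]$. The process $\beta(u)=Q(w(t'+u)-w(t'))$, $0\le u\le\ell$, is a Wiener process in the range of $Q$, independent of $\mathcal G$. By (P2), $\hat w^\pi$ on $[0,t_j]$ is $\mathcal G$-measurable. Hence
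$$Q\tilde w^\pi(t'+u)=\beta(u)+\phi(u),$$
where $\phi$ is $\mathcal G$-measurable and has bounded paths.

Since $K$ commutes with $Q$, we can write $Z(t_j)=Z_1Z_2$, where $Z_1$ is $\mathcal G$-measurable and
$$Z_2=\exp\Big(\kappa\int_0^\ell(\beta+\phi)^\top\mathrm d\beta-\frac{\kappa^2}2\int_0^\ell|\beta+\phi|^2\,\mathrm du\Big).$$
Each $F_l$ with $l<j$ is also $\mathcal G$-measurable. Either it belongs to the same $b$, and then $t_l\le t'$, or its projection annihilates $Q$.

Condition on $\mathcal G$. The stochastic exponential of a progressively measurable functional of at most linear growth has mean one [8, Corollary 3.5.16]. Thus $\mathbb E[Z_2\mid\mathcal G]=1$. By Girsanov's theorem, under the density $Z_2$,
$$\mathrm d\beta=\kappa(\beta+\phi)\,\mathrm du+\mathrm d\beta'$$
for a Wiener process $\beta'$. Therefore $\beta(\ell)+\phi(\ell)$ has independent Gaussian coordinates of variance $\varsigma^2=(e^{2M}-1)/(2\kappa)$.

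A scalar Gaussian $y$ with this variance and any mean satisfies $\mathbb Ee^{-\kappa y^2}\le(1+2\kappa\varsigma^2)^{-1/2}=e^{-M}$. Since $|P_b\tilde w^\pi|\ge|Q\tilde w^\pi|$, we obtain
$$\mathbb E[Z_2F_j\mid\mathcal G]\le e^{-M\operatorname{rank}Q}\,\mathbb E[Z_2\mid\mathcal G].$$
Multiply by $Z_1\prod_{l<j}F_l$, take expectations, and use the supermartingale property. This proves (B.2).

For each $b$, the sum of $|S_I|$ over the $b$-intervals is at most $|\pi|$. Iterating (B.2) therefore gives
$$\mathbb E\Big[Z(T)\prod_jF_j\Big]\le\exp\Big(-M\sum_bd_bk_b+mM|\pi|\Big). \tag{B.3}$$

*Step 3: Summing over patterns.* For the actual run, define
$$X=\int_0^T(K\tilde w)^\top\mathrm dw-\frac12\int_0^T|K\tilde w|^2\,\mathrm dt-D,\qquad D=\sum_b\sum_{j=1}^{k_b}\kappa_b|P_b\tilde w(o_b+j\ell_b)|^2.$$
By (P1) and the locality of Itô integrals, $e^X$ coincides on $\{\Pi=\pi\}$ with the random variable in (B.3). Hence
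$$\mathbb E\exp\Big(X+M\sum_bd_bk_b-(\theta+mM)|\Pi|\Big)\le\sum_\pi e^{-\theta|\pi|}\le(1+e^{-\theta})^{nC}.$$
The stochastic integral in $X$ has mean zero. Jensen's inequality gives
$$M\sum_bd_bk_b\le\frac12\,\mathbb E\int_0^T|K\tilde w|^2\,\mathrm dt+\mathbb ED+(\theta+mM)\mathbb EN(T)+nCe^{-\theta}.$$
The left-hand side is at least $T\operatorname{tr}K-2Mp$. Finally, average uniformly over the offsets. The average of $D$ is at most
$$\sum_b\frac{\kappa_b}{\ell_b}\int_0^T|P_b\tilde w|^2\,\mathrm dt=\frac1M\int_0^T|K\tilde w|^2\,\mathrm dt.$$
This proves (B.1). ∎

## C Proof of Lemma 7

The case $k=1$ is immediate. For $k\ge2$, define $\alpha\in(0,\pi/2)$ by $\sin\alpha=e^{-h/k}$, and let $\alpha'=(1-1/k)\alpha$. By the volume bound, the unit sphere has a Euclidean $\alpha/(2k)$-net with at most $(6k/\alpha)^k\le(6k)^ke^h$ points. Every unit vector is within angle $\alpha/k$ of this net.

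Let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$, so that $\omega_k\le2\omega_{k-1}$. Projecting a cap of angular radius $\alpha'$ onto its base shows that its normalized area is at least
$$\frac{\omega_{k-1}\sin^{k-1}\alpha'}{k\omega_k}\ge\frac{(1-1/k)^{k-1}\sin^{k-1}\alpha}{2k}\ge\frac{e^{-h}}{6k}.$$
Draw $q$ independent uniform unit vectors. The probability that some net point is not within angle $\alpha'$ of any of them is at most $(6k)^ke^h\exp(-qe^{-h}/(6k))<1$. Hence some choice has every unit vector within angle $\alpha$ of a chosen one. This is (8) with $\eta=\cos\alpha$. Extend each chosen vector to an orthonormal basis. ∎

## D Proof of Theorem 9

The $a_i$ span $\mathbb R^d$, so $\tau$ is the exit time from a bounded symmetric convex set. It has all moments and is not constant. Put
$$\mu=\mathbb E\tau,\qquad\nu=\sqrt{\operatorname{Var}\tau}/\mu,\qquad V=\mathbb E\int_0^\tau|w|^2\,\mathrm dt.$$
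By the renewal-reward theorem, $r:=J_{\rm ET}/J_{\rm TT}=2V/(d\mu^2)$.

*Step 1: Reduction to $\nu$.* For $Y=|w(\tau)|^2-d\tau$, Itô's formula gives
$$\mathbb EY=0,\qquad\mathbb EY^2=4V,\qquad\mathbb E[\tau Y]=V-\tfrac d2\,\mathbb E\tau^2.$$
Applying the Cauchy–Schwarz inequality to $\mathbb E[(\tau-\mu)Y]$ yields
$$|r-1-\nu^2|\le\nu\sqrt{8r/d}. \tag{D.1}$$

Anderson's inequality [1] states that translating a symmetric convex set cannot increase its centered Gaussian measure. With the Markov property, it gives $\mathbb P(\tau>t+u)\le\mathbb P(\tau>t)\mathbb P(\tau>u)$. Integrating over $t,u\ge0$ gives $\mathbb E\tau^2\le2\mu^2$, so $\nu\le1$. For $d\ge8$, (D.1) then implies $r\le2+\sqrt r$, and hence $r\le4$.

If $r\le1$, then (D.1) forces $\nu\le\sqrt{8/d}$. It therefore remains to prove $\nu\ge1/(c\ln n)$.

*Step 2: Anti-concentration.* Let $S=\max_i\sup_{1/2\le t\le1}|a_i^\top w(t)|$. We claim that
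$$\mathbb P(z\le S\le z')\le(z'-z)(2z'+2)\qquad\text{for }0<z<z'. \tag{D.2}$$
We use Nazarov's argument [15]; see [6] for related bounds. On a finite time grid, $S=\max_jy_j^\top\xi$, where $\xi$ is standard Gaussian and the $y_j$ are distinct vectors with $1/2\le|y_j|^2\le1$. The density of $S$ at $z>0$ is $\sum_jf_j/|y_j|$. Here, $f_j$ is the Gaussian surface measure of the face $\{y_j^\top\xi=z\}$ of the polyhedron $\{S\le z\}$.

The outward normal prisms over these faces are disjoint up to null sets. The $j$-th prism has Gaussian measure
$$f_j\int_0^\infty e^{-uz/|y_j|-u^2/2}\,\mathrm du\ge\frac{f_j}{1+z/|y_j|}.$$
These measures sum to at most one, so the density is at most $\max_j(1+z/|y_j|)/|y_j|\le2z+2$. Refining the grid proves (D.2).

*Step 3: Lower bound on $\nu$.* We may assume $\nu\le1/6$. Put $t_\pm=\mu(1\pm2\nu)$ and $z_\pm=\Delta/\sqrt{t_\pm}$. Then $t_+/2\le t_-$ and $z_-\le(1+3\nu)z_+$.

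By Chebyshev's inequality, $t_-<\tau<t_+$ with probability at least $3/4$. On this event, $\max_i|a_i^\top w|$ stays below $\Delta$ on $[t_-/2,t_-]$ and reaches $\Delta$ on $[t_+/2,t_+]$. Brownian scaling gives
$$\mathbb P(S<z_-)\ge\tfrac34,\qquad\mathbb P(S\ge z_+)\ge\tfrac34.$$
Since $\mathbb P(S\ge z)\le2ne^{-z^2/2}$, the second inequality implies $z_+^2\le2\ln(8n/3)$. Together with (D.2), we obtain
$$\tfrac12\le\mathbb P(z_+\le S\le z_-)\le3\nu z_+(3z_++2)\le c\,\nu\ln n.$$
Thus $\nu>\sqrt{8/d}$ if $c_1$ is large enough, and consequently $r>1$. ∎
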